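# The Price of One Reliable Edge: Optimal Anytime Precision in Skeleton Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Anytime skeleton learning rests on the hope that a few trustworthy edges of a causal graph can be found long before the whole graph. We determine how much precision a time budget can buy in the worst case. On $n$ variables, the PC algorithm, stopped early, reaches precision $\varepsilon$ in time $(e/\varepsilon)^{\varepsilon n}$, up to a polynomial factor. We prove that under the randomized Exponential Time Hypothesis every algorithm needs time $(e/\varepsilon)^{\Omega(\varepsilon n)}$, even if it reports a single pair. This holds for every fixed $\delta>0$ and all $\varepsilon\ge n^{\delta-1}$. Unless NP = RP, no polynomial-time algorithm reaches precision $n^{\delta-1}$, although a random pair has precision at least $2/n$ on any connected graph. These bounds hold under faithfulness and causal sufficiency, when the exact distribution is given, every independence test is efficient, and every dependency carries at least one bit. For binary, strictly positive distributions we prove a bound of $2^{\Omega(\varepsilon n)}$ for all $\varepsilon\ge 60\sqrt{\log n/n}$. In particular, the first reliable edge costs $2^{\Theta(n)}$ time, as the entire skeleton does.

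## Introduction

The skeleton of a causal graph records which variables are directly linked. Learning it can take exponential time, and an analyst with a deadline would settle for part of it. Ding et al. (2020) therefore asked for anytime skeleton learning that is *reliable*. The edges reported at any moment should be true (*precision*) and should not be withdrawn later (*persistency*). Their algorithm REAL grows the skeleton from its cheapest parts. It converges to the truth, and its intermediate precision is assessed experimentally.

This leaves the central question open: what precision can any algorithm guarantee within a given time? Known hardness results do not answer it. They concern the whole network, and they either allow hidden variables (Chickering, Heckerman and Meek 2004) or restrict the learner to independence tests (Zhang, Shiragur and Uhler 2024). Moreover, a hard instance may be full of easy edges. If one unknown edge is deleted from a complete graph, almost any guess is still a true edge.

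Two difficulties must be overcome. First, *every* edge has to be hidden, including the edges of whatever mechanism does the hiding. Second, the distribution must be exactly faithful to a sparse graph that the reduction itself does not know. We resolve both, and make the following contributions.

1. We determine the time needed for precision $\varepsilon$, up to a constant factor in the exponent, for all $\varepsilon\ge n^{\delta-1}$ (Theorems 1 and 2). The lower bound covers all randomized algorithms and demands neither recall nor persistency.
2. We show that precision $n^{\delta-1}$ is NP-hard under randomized reductions. The exponent $-1$ is optimal.
3. We show that the obstacle persists for binary, strictly positive distributions, which have no functional dependencies in any context (Theorem 3).
4. We identify degree $\Theta(\log n)$ as the threshold above which no constant precision is attainable in polynomial time (Corollary 2).

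## Approach

### Preliminaries

Let $V$ index $n$ variables $X_v$, and let $\log$ denote the binary logarithm. A distribution is *faithful* to a directed acyclic graph (DAG) on $V$ if its conditional independences (CIs) are exactly the d-separations of the DAG. The skeleton is then determined by the distribution. Throughout, $u,v$ are distinct, $C\subseteq V\setminus\{u,v\}$ and $W=C\cup\{u,v\}$. We write $E+u$ and $E-u$ for adding and removing an element.

The learner receives the exact distribution in one of two forms.

**Definition 1 (linear instance).** Each variable is a string of bits, which it *owns*. The input is a list of *checks*, each a set of bits whose sum must vanish modulo 2. The distribution is uniform on the solutions.

**Definition 2 (binary instance).** Each variable takes values $\pm1$. With $\chi_D(x)=\prod_{v\in D}x_v$, the distribution is $2^{-n}f(x)$, where
$$f=\sum_{D\subseteq V}\mu(D)\chi_D,\qquad \mu(\emptyset)=1,\qquad \sum_{D\ne\emptyset}|\mu(D)|\le\tfrac12 .$$
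All moments $\mu(D)$ are multiples of $1/N$ for some integer $N\le n^{80}$. The input is the list of nonzero moments.

A binary instance has polynomial size and satisfies $1/2\le f\le 3/2$. We have not optimized the exponent 80. All proofs are given in the appendix.

**Lemma 1.** For both kinds of instance, samples, marginal probabilities and exact tests of $X_u\perp X_v\mid X_C$ are computable in expected polynomial time. If this independence fails, then $I(X_u;X_v\mid X_C)\ge1$ bit in a linear instance, and $\mathbb E|\mathrm{Cov}(X_u,X_v\mid X_C)|\ge 1/(2N^2)$ in a binary instance. ■

Our lower bounds therefore also apply to learners that work from data tables, CI tests or scores computed from data.

**Definition 3 (precision).** A learner is a randomized algorithm that outputs a set of pairs. The *precision* of the output is the fraction of its pairs that are skeleton edges, and is zero for the empty set. A learner *attains precision* $\varepsilon(n)$ on a class if, for all large $n$, its expected precision is at least $\varepsilon(n)$ on every $n$-variable instance of the class that is faithful to a DAG with at least one edge.

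An anytime algorithm interrupted at a deadline is a learner in this sense.

**Complexity Assumptions.** Consider the problem of finding the satisfying assignment of a uniquely satisfiable 3-CNF formula with $h$ clauses. We use two published facts about it.

- A randomized polynomial-time algorithm for it implies NP = RP (Valiant and Vazirani 1986).
- The randomized Exponential Time Hypothesis (ETH) states that, for some $s>0$, no randomized algorithm solves 3-SAT in time $O(2^{s\cdot\#\text{variables}})$. It implies that, for some $\kappa>0$, no randomized algorithm solves the problem above in time $O(2^{\kappa h})$. This combines the isolation lemma of Calabro et al. (2008) with the sparsification lemma of Impagliazzo, Paturi and Zane (2001).

### Approach Overview

The upper bound is a short count for the PC algorithm. For the lower bounds, we take $q$ search problems, exactly one of which has a solution, and encode all of them in one distribution. Each problem is associated with its own sparse graph, and these graphs rarely share an edge. The distribution is faithful to the graph of the solvable problem. A learner with nontrivial precision then lets us discard one unsolvable problem, and repeated discarding solves SAT. We give two encodings, one for each kind of instance.

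### Truncated PC

**Theorem 1.** Let $0<\varepsilon\le1$ and let the distribution be faithful to a DAG with at least one edge. Stop the PC algorithm (Spirtes, Glymour and Scheines 2000) after the conditioning sets of size $\lfloor\varepsilon n\rfloor$. It has then used at most $n^2(e/\varepsilon)^{\varepsilon n}$ tests, and its graph has recall 1 and precision at least $\varepsilon$. ■

### From Precision to Satisfiability

A *$(k,w)$-graph* has $k\ge2$ *groups* of $w$ vertices, and each group is a clique. A *transversal* takes one vertex from each group. A *solution* of a list $F_1,\dots,F_q$ of such graphs is a pair $(\ell,I)$, where $I$ is an independent transversal of $F_\ell$. We call the indices $1,\dots,q$ *labels*.

**Definition 4 (encoding).** An *$\varepsilon$-encoding* is a randomized procedure running in expected time polynomial in $n$. Given $F_1,\dots,F_q$, it outputs an instance on $n$ variables. It also outputs sets of pairs $E_i$ and $E_{i,z}$, for each label $i$ and each vertex $z$ of $F_i$. For a transversal $J$ of $F_i$ and a pair $p$, put
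$$c_{i,J}(p)=\mathbf 1[p\in E_i]+\sum_{z\in J}\mathbf 1[p\in E_{i,z}].$$
Two conditions must hold.

- *Containment.* If $(\ell,I)$ is the only solution, the instance is faithful to a DAG with at least one edge, and every edge $p$ has $c_{\ell,I}(p)\ge1$.
- *Spread.* For any transversals $J_1,\dots,J_q$ fixed in advance, $\mathbb E\max_p\frac1q\sum_i c_{i,J_i}(p)\le\varepsilon/2$.

**Lemma 2 (elimination).** Let $\varepsilon\ge1/n$, and let $q,k,w$ be polynomially bounded in $n$. Suppose an $\varepsilon$-encoding exists, and a learner with running time $t$ has expected precision at least $\varepsilon$ on its faithful instances. Then every uniquely satisfiable 3-CNF formula with at most $k\lfloor\log_8w\rfloor$ clauses can be solved in randomized time $t\cdot\mathrm{poly}(n)$. ■

### The Linear Encoding

Each label receives a layered graph, placed at random on the variables. Later layers are smaller, so their vertices can afford more parents. A check that does not fit the graph of some label is repaired by adding longer checks. Longer checks reach later layers of the other labels, where they are repaired in turn. After a constant number of rounds they reach the last layer, which can accommodate anything.

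Fix $0<\delta<1$ and $n^{\delta-1}\le\varepsilon\le1$, let $n$ be large, and set
$$r=\lceil2/\delta\rceil,\quad m=\lfloor n^{1/(r+2)}\rfloor,\quad w=\max\{8,\lfloor\varepsilon^{-1/(r+2)}\rfloor\},\quad k=\lfloor\varepsilon n/1000\rfloor,\quad q=n^3 .$$

#### Frames

A template divides $n$ slots into ordered blocks
$$Y_0,\ L_0,\ Y_1,\ L_1,\ \dots,\ Y_{r-1},\ L_{r-1},\ Y_r .$$

- $|Y_0|=m^2$, $|Y_j|=1$ for $0<j<r$, and $|Y_r|=\lceil n/m^r\rceil$.
- For $0<j<r$, the block $L_j$ has $\lceil n/m^j\rceil$ slots, except that $L_{r-1}$ has an additional set $Z$ of $wk$ slots.
- $L_0$ has all remaining slots, among them a set $Z'$ of $wk$ slots.
- $H_0=\emptyset$. For $0<j<r$, $H_j$ is a set of $m^{j+2}$ slots of $L_0\setminus Z'$.

For $0\le j<r$, the *key* is $K_j=Y_0\cup\dots\cup Y_j\cup H_j$. The *tail* $T_j$ consists of the slots after $L_j$ that are not in $Z$.

The *frame* of label $i$ places the template on $V$ by an independent uniform bijection. We add a subscript $i$ to indicate the frame. We redraw all frames until
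$$K_{i,j}\cap T_{i',j}\ne\emptyset\qquad\text{for all } i\ne i'\text{ and all } j. \tag{1}$$

In frame $i$, identify $Z$ with the vertex set of $F_i$, and $Z'$ with a second copy of it, written $z\mapsto z'$. The *password* of $z\in Z$ is
$$Q_j(z)=\begin{cases}\{z\}, & j<r-1,\\ \{z\}\cup\{y': y\ne z\text{ is in the group of }z\}, & j=r-1.\end{cases}$$
The *obstructions* of type $(i,j)$ are the following sets in frame $i$:

- $\{t\}$, for $t\in T_j$;
- $Q_j(y)\cup Q_j(z)$, for each edge $yz$ of $F_i$;
- $Q_j(z)+z'$, for $z\in Z$.

In frame $i$, let $E_i$ consist of the pairs that meet some $Y_j$, that join some $H_j$ to $L_j$, or that join $Z'$ to $L_{r-1}$. Let $E_{i,z}$ consist of the pairs that meet $\{z,z'\}$.

**Lemma 3.** A draw satisfies (1) with probability $1-o(1)$, and the spread condition holds. ■

#### The Hidden DAG

Suppose $(\ell,I)$ is the only solution. In frame $\ell$, move $I$ into $Y_0$ and move its copy $I'$ into $Y_r$. Let $L_j^*$ be what remains of $L_j$, and order $V$ block by block. Each vertex of $L_j^*$ gets the parent set
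$$\Pi_j=K_j\cup\bigcup_{z\in I}Q_j(z).$$
Every other vertex gets all its predecessors as parents. Call this DAG $G$. Each of its edges lies in $E_\ell$ or in some $E_{\ell,z}$ with $z\in I$.

#### Check Trees

The distribution is built without knowing $(\ell,I)$. Its checks are arranged in trees. Every check $\gamma$ introduces one *new* bit at each vertex of a set $\mathrm{own}(\gamma)$. A root consists of its new bits only. Any other check also contains one new bit of its parent. Different trees share no bits.

For every pair $\{u,v\}$ and every group index $g\le k$, we plant the following roots.

- A *plain* root on $\{u,v\}$, of level $-1$.
- For each $(i,j)$ and each obstruction $O$ of that type, a *blocking* root on $K_{i,j}\cup O\cup\{u,v\}$, of type $(i,j)$.
- For each $(i,j)$, a *testing* root on $K_{i,j}\cup\{u,v\}$, of type $(i,j)$.

A check of type $(i,j)$ has level $j$.

**Growth rule.** Let $\beta$ be a new bit of $\gamma$ whose owner lies in $L_{i,j}$. Suppose that $j$ exceeds the level of $\gamma$, or that $\gamma$ is a testing root of type $(i,j)$. Then, for each $z$ in group $g$ of $F_i$, we create a child of type $(i,j)$. It consists of $\beta$ and new bits on $K_{i,j}\cup Q_{i,j}(z)$.

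Levels increase strictly down a tree, except from a testing root to its children of the same type. So the depth is at most $r+1$, and the instance has size $n^{O(r)}$. Finally, each variable gets one unconstrained bit, so that no variable is a function of the others.

**Lemma 4.** The distribution factorizes according to $G$. ■

**Lemma 5.** If $X_u\perp X_v\mid X_C$, then $C$ d-separates $u$ and $v$ in $G$. ■

Lemmas 3 to 5 show that this construction is an $\varepsilon$-encoding.

### The Binary Encoding

With one bit per variable, the parts of the construction must share their bits. We let certain parities form an *address*, which selects the pair of variables to be correlated. Deleting a few variables erases the addresses of all labels but one.

Let $60\sqrt{\log n/n}\le\varepsilon\le1$, let $n$ be large, and set
$$w=8,\quad k=\lfloor\varepsilon n/1000\rfloor,\quad q=\lceil8/\varepsilon\rceil,\quad b=\lceil3\log n\rceil,\quad B=2^b .$$

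Label $i$ receives a set $Z_i$, identified with the vertices of $F_i$, and *rows* $R_{i,0},\dots,R_{i,2b}$. All these sets are disjoint. Each row of $i$ has $3(q-1)$ vertices, three of them *aimed at* each other label. In total we use at most $21q^2\log n+8kq\le n$ vertices.

Let $O_i$ be the union of $Z_i$ and the rows of $i$, and let $T_i$ be the set of vertices aimed at $i$. Let $E_i$ consist of the pairs meeting $O_i\cup T_i$, and let $E_{i,z}=\emptyset$. A pair lies in at most four sets $E_i$. Since $4/q\le\varepsilon/2$, the spread condition holds.

Give each combination of a pair $p$ and a group index $g$ its own two addresses $\lambda,-\lambda\in\{\pm1\}^b$. This is possible because $2k\binom n2\le B$. Let $\Lambda$ be the set of addresses used, and write $p(\lambda),g(\lambda)$ for the combination. With $\rho_{i,s}=\chi_{R_{i,s}}$, define
$$e_{i,\lambda}=\prod_{s=1}^b(1+\lambda_s\rho_{i,s}),\qquad \theta_{i,\lambda}=\rho_{i,0}\prod_{s:\lambda_s=-1}\rho_{i,b+s}\sum_{z\in\text{group }g(\lambda)\text{ of }F_i}x_z .$$
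Thus $e_{i,\lambda}$ equals $B$ when $(\rho_{i,1},\dots,\rho_{i,b})=\lambda$, and is zero otherwise.

Here the *obstructions* are the sets $R_{i,0}+t$ with $t\in T_i$, and the sets $R_{i,0}\cup\{y,z\}$ with $yz$ an edge of $F_i$. Let $\mathcal D$ be the family of all unions of an obstruction with a pair. Put
$$\Phi_1=\sum_i\sum_{\lambda\in\Lambda}e_{i,\lambda}\theta_{i,\lambda}\sum_{y\in p(\lambda)\setminus O_i}x_y,\qquad \Phi_2=\sum_{\lambda\in\Lambda}\chi_{p(\lambda)}\Big(1+\sum_i(e_{i,\lambda}-1)\Big),\qquad \Phi_3=\sum_{D\in\mathcal D}\chi_D .$$
With $M=4n^7$ and $\eta=M^{-5}$, the density is
$$f=1+\frac\eta B\Phi_1+\frac{\eta^2}B\Phi_2+M^{-3}\Phi_3 .$$

Suppose $(\ell,I)$ is the only solution. Let
$$T=T_\ell\cup(Z_\ell\setminus I),\qquad S=O_\ell\setminus T,\qquad U=V\setminus(S\cup T).$$
Order $V$ as $S,U,T$. Each vertex of $U$ gets the parent set $S$, and every other vertex gets all its predecessors. Call this DAG $G$. Its skeleton is $E_\ell$.

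**Lemma 6.** The density $f$ defines a binary instance. If $(\ell,I)$ is the only solution, it factorizes according to $G$. ■

**Lemma 7.** If $X_u\perp X_v\mid X_C$, then $C$ d-separates $u$ and $v$ in $G$. ■

Hence this construction is also an $\varepsilon$-encoding.

### Optimal Precision

Let $\varepsilon=\varepsilon(n)\le1$ be non-increasing, rational and computable in time polynomial in $n$.

**Theorem 2 (linear instances).** Fix $0<\delta<1$ and suppose $\varepsilon\ge n^{\delta-1}$. On linear instances of size $n^{O(1/\delta)}$:

(a) Unless NP = RP, no polynomial-time learner attains precision $\varepsilon$.

(b) Under randomized ETH, there is $c>0$, depending only on $\delta$, such that no learner with running time $(e/\varepsilon)^{c\varepsilon n}$ attains precision $\varepsilon$. ■

**Theorem 3 (binary instances).** Suppose $\varepsilon\ge60\sqrt{\log n/n}$ for large $n$. On binary instances:

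(a) Unless NP = RP, no polynomial-time learner attains precision $\varepsilon$.

(b) Under randomized ETH, there is an absolute constant $c>0$ such that no learner with running time $2^{c\varepsilon n}$ attains precision $\varepsilon$. ■

Theorems 1 and 2 match up to the constant $c$. In the worst case, a learner gains nothing beyond that constant by reporting only the pair it trusts most.

## Consequences

**The First Edge.** Testing all conditioning sets for one pair after another is persistent and has precision 1. It finishes in time $2^n\mathrm{poly}(n)$. No algorithm can start much sooner.

**Corollary 1.** Under randomized ETH, for each constant $\varepsilon>0$, naming one pair that is an edge with probability at least $\varepsilon$ takes time $2^{\Theta(n)}$ on faithful binary instances. ■

**Sparse Graphs.** At maximum degree $\Delta$, the whole skeleton can be learned with $O(n^2+n\Delta^22^\Delta)$ tests (Mokhtarian et al. 2021). This is polynomial for $\Delta=O(\log n)$. Just above that range, even one edge is out of reach.

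**Corollary 2.** Let $\Delta(n)/\log n\to\infty$. Under randomized ETH, no polynomial-time learner attains any positive constant precision on binary instances of maximum degree at most $\Delta(n)$. ■

**Harmonious DAGs.** Ding et al. call a DAG *harmonious* if the distribution is Markov and minimal with respect to it. Such a DAG can be found efficiently from any ordering of the variables. It cannot be guaranteed to resemble the truth.

**Corollary 3.** Fix $0<\delta<1$. Unless NP = RP, no polynomial-time algorithm finds, for every faithful linear instance, a harmonious DAG with at most $n^{1-\delta}$ times as many edges as the true DAG. ■

## Related Work

Chickering (1996) proved that optimizing a Bayesian score is NP-hard. Chickering, Heckerman and Meek (2004) extended hardness to the large-sample limit with independence, inference and information oracles. Their distributions are faithful to a DAG with hidden variables. Bhattacharyya et al. (2024) showed that the search problem stays hard when a network with few parameters is promised to exist. These results concern finding a whole network, and do not bound the precision of a partial output.

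For faithful distributions, Zhang, Shiragur and Uhler (2024) proved that exponentially many CI tests can be necessary, by deleting one edge from a clique. Franquesa Monés, Zhang and Uhler (2026) gave an upper bound of $n^{O(s)}$ tests and a lower bound of $2^{\Omega(s)}$, where $s$ is the size of the largest undirected clique of the essential graph. These lower bounds apply to constraint-based methods and to exact recovery. On the statistical side, Jahn et al. (2026) control a false discovery rate in linear Gaussian models of bounded degree.

Several of our tools are borrowed. The graphs in Lemma 2 are the conflict graphs of Feige et al. (1996). Discarding one candidate at a time comes from the study of membership comparable sets (Ogihara 1995; Beigel, Kummer and Stephan 1995). The hardness of partially recovering NP witnesses was studied by Feige, Langberg and Nissim (2000). Condition (1) is a cross-intersection condition in the sense of Bollobás (1965), and the check trees use recursive parity secret sharing as in Benaloh and Leichter (1988). To our knowledge, the two faithful encodings and the resulting trade-off are new.

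## Conclusions

Under randomized ETH, anytime precision $\varepsilon\ge n^{\delta-1}$ costs $(e/\varepsilon)^{\Theta(\varepsilon n)}$ time in the worst case, and truncated PC achieves this. Faithfulness, causal sufficiency and exact tests therefore cannot support a guarantee of both reliability and efficiency. The good empirical precision of methods such as REAL must come from further structure in the data.

The tight bound uses variables with exponentially many values. For binary variables, our bound is weaker by a factor $\log(e/\varepsilon)$ in the exponent, and it stops at precision of order $\sqrt{\log n/n}$. The best precision attainable in polynomial time on binary instances remains open between that order and $1/n$.

## Appendix: Proofs

We use two standard facts. First, a distribution is faithful to $G$ if it factorizes according to $G$ and every independence $X_u\perp X_v\mid X_C$ is a d-separation. Second, $C$ d-separates $u$ and $v$ if it contains all parents of $v$ and $C+u$ contains no descendant of $v$.

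### Proof of Lemma 1

In a linear instance, call any sum of checks a *constraint*. The marginal on $A\subseteq V$ is uniform on the solutions of the constraints supported on $A$, meaning those whose bits are all owned by $A$. Gaussian elimination computes these constraints and generates samples. Every entropy is an integer number of bits, and hence so is every conditional mutual information.

In a binary instance, the marginal density on $A$ is obtained by keeping the monomials supported in $A$. Rejection sampling is efficient because $f\le3/2$. Write the marginal density on $W$ as
$$f_0+f_ux_u+f_vx_v+f_{uv}x_ux_v,$$
with coefficients depending on $x_C$. Then $\mathrm{Cov}(X_u,X_v\mid x_C)=\Psi/f_0^2$, where $\Psi=f_0f_{uv}-f_uf_v$. So independence holds exactly when $\Psi\equiv0$. The coefficient of $\chi_E$ in $\Psi$ is
$$\widehat\Psi(E)=\sum_{D\subseteq C}\Big[\mu(D)\,\mu\big((D\triangle E)+u+v\big)-\mu(D+u)\,\mu\big((D\triangle E)+v\big)\Big]. \tag{2}$$
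The nonzero coefficients can be listed in polynomial time, and they are multiples of $N^{-2}$. If there is one, the uniform average of $|\Psi|$ is at least $N^{-2}$. The expected absolute covariance is the uniform average of $|\Psi|/f_0$, and $f_0\le3/2$. ■

### Proof of Theorem 1

Let $d=\lfloor\varepsilon n\rfloor$. By faithfulness, no true edge is removed. Fix a topological order and charge each surviving pair to its later endpoint $v$.

If $v$ has at most $d$ parents, PC has had the opportunity to condition on them, so every pair charged to $v$ is true. Otherwise at least $d+1$ of the at most $n-1$ pairs charged to $v$ are true. The precision is therefore at least $\min\{1,(d+1)/(n-1)\}\ge\varepsilon$.

The number of tests is at most
$$n^2\sum_{j\le d}\binom nj\le n^2\varepsilon^{-\varepsilon n}(1+\varepsilon)^n\le n^2(e/\varepsilon)^{\varepsilon n}.\qquad■$$

### Proof of Lemma 2

*The graphs.* Repeating clauses if necessary, divide the formula into $k$ bundles of $\lfloor\log_8w\rfloor$ clauses. Let $\pi$ assign an initial segment of the variables. The graph $F(\pi)$ has one group per bundle. It has a vertex for each assignment to the bundle's variables that satisfies the bundle and agrees with $\pi$. There are at most $w$ of these, and two vertices are adjacent if they disagree. Fill each group up to size $w$ with vertices adjacent to all others. Independent transversals of $F(\pi)$ correspond bijectively to satisfying assignments extending $\pi$.

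*Discarding a prefix.* Given $q$ distinct prefixes of equal length, we find one that does not extend to the satisfying assignment. Encode their graphs and run the learner, stopping it at time $t$. If no prefix extends, any choice is correct. Otherwise there is exactly one solution $(\ell,I)$.

Let $a_i$ and $a_{i,z}$ be the expected fractions of output pairs in $E_i$ and $E_{i,z}$. The expectation is over both the encoding and the learner, and an empty output counts as zero. Put
$$s_i=a_i+\sum_{g=1}^k\max_{z\in\text{group }g}a_{i,z}.$$
Containment gives $s_\ell\ge\varepsilon$. The maximizing vertices form transversals that depend only on the graphs and the learner, not on the random choices of a run. So spread applies to them and gives $\frac1q\sum_is_i\le\varepsilon/2$.

By Hoeffding's inequality, polynomially many independent runs estimate every $a_i$ and $a_{i,z}$ within $\varepsilon/(5k+5)$, except with probability $2^{-n}$. Every $s_i$ is then known within $\varepsilon/5$. The label with the smallest estimate has $s_i\le9\varepsilon/10$, so it is not $\ell$.

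*The search.* Maintain a list of fewer than $q$ prefixes that contains the correct one, starting from the empty prefix. Extend each by one variable in both ways. While at least $q$ remain, select $q$ of them and discard one as above. At the end, check the remaining assignments. Only polynomially many prefixes are discarded. ■

### Proof of Lemma 3

For large $n$ we have $w\le m$, $w\varepsilon\le8$, $w^2\varepsilon\le64$, $n\le2m^{r+2}$ and $m^2=o(\varepsilon n)$. In particular $wk\le n/125$ and $|H_j|\le n/m$, so the template fits.

Since $|K_j|\ge m^{j+2}$ and $|T_j|\ge n/m^{j+1}$, a given intersection in (1) is empty with probability at most $e^{-m}$. The union bound gives failure probability at most $q^2re^{-m}=o(1)$.

We next count $E_i$, with constants depending on $r$.

- The pairs meeting some $Y_j$, or joining $H_j$ to $L_j\setminus Z$, number $O(m^2n)$.
- The pairs joining $H_{r-1}$ to $Z$ number at most $m^{r+1}wk\le nk$.
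- The pairs joining $Z'$ to $L_{r-1}\setminus Z$ number at most $wk\cdot2n/m\le2nk$.
- The pairs joining $Z'$ to $Z$ number $w^2k^2\le nk$.

Also $|E_{i,z}|\le2n$. Hence $\sum_pc_{i,J}(p)\le6nk+O(m^2n)$.

Before conditioning on (1), the variables $c_{i,J_i}(p)$ for a fixed pair $p$ are independent and lie in $[0,3]$. By symmetry, their means are at most $(12k+O(m^2))/(n-1)\le\varepsilon/50$. Their average exceeds $\varepsilon/50+1/n$ with probability at most $e^{-2n/9}$. A union bound over pairs shows that the expected maximum is at most $\varepsilon/4$. Conditioning on (1) at most doubles it. ■

### Proof of Lemma 4

We work in frame $\ell$. Fix $j$, and let $A$ be the union of the blocks of $G$ up to and including $L_j^*$. The complement of $A$ consists of $T_j$, of $I'$ and, when $j<r-1$, of $Z\setminus I$. Three facts follow.

(i) $Q_j(z)\subseteq A$ if and only if $z\in I$.

(ii) No obstruction of type $(\ell,j)$ is contained in $A$. This follows from (i), from the independence of $I$, and from $I'\cap A=\emptyset$.

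(iii) If $K_{i,j'}\subseteq A$ with $j'\ge j$, then $(i,j')=(\ell,j)$. For $i\ne\ell$ this follows from (1). For $i=\ell$ and $j'>j$, the key contains $Y_{j'}\subseteq T_j$.

The trees are independent, so it suffices to treat one of them. Let $\Gamma$ be a set of its checks whose sum is supported on $A$. Let $\beta$ be a bit of this sum, owned by $x\in L_j^*$, and let $\gamma$ be the check in which $\beta$ is new.

*Claim: $\gamma$ has level below $j$, or is a testing root of type $(\ell,j)$.*

Suppose not. Since $\beta$ occurs in the sum, $\Gamma$ contains $\gamma$ or a child of $\gamma$. Let $\tilde\gamma$ be a deepest member of $\Gamma$ in the subtree rooted at $\gamma$. Its new bits are not cancelled, so $\mathrm{own}(\tilde\gamma)\subseteq A$. Its level is at least $j$, so by (iii) it has type $(\ell,j)$.

If $\tilde\gamma\ne\gamma$, the level does not increase from $\gamma$ to $\tilde\gamma$. This forces $\gamma$ to be a testing root of type $(\ell,j)$, which we excluded. So $\tilde\gamma=\gamma$.

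By (ii), $\gamma$ is not a blocking root, and hence it is not a root at all. Thus $\mathrm{own}(\gamma)=K_j\cup Q_j(z)$ for some $z$, and $z\in I$ by (i). This set lies in $\Pi_j$, which is disjoint from $L_j^*$. That contradicts $x\in\mathrm{own}(\gamma)$ and proves the claim.

By the claim and the growth rule, $\gamma$ has a child consisting of $\beta$ and new bits on $K_j\cup Q_j(z)$, where $z$ is the member of $I$ in the tree's group. This child is supported on $\Pi_j+x$. Adding one such child for each $\beta$ leaves a constraint supported on $A\setminus L_j^*$.

So the constraints supported on $A$ are generated by those supported on $A\setminus L_j^*$ and those supported on the sets $\Pi_j+x$, for $x\in L_j^*$. Given the earlier blocks, the variables of $L_j^*$ are therefore independent, and the law of each depends only on $X_{\Pi_j}$. Every vertex outside the sets $L_j^*$ has all its predecessors as parents. The chain rule now gives the factorization. ■

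### Proof of Lemma 5

Conditional mutual information adds over independent trees, so $X_u\perp X_v\mid X_C$ holds within each tree. Consider a tree planted for $\{u,v\}$ whose root has all its owners in $W$.

*Claim: some non-root check $\gamma$ of this tree has $\mathrm{own}(\gamma)\subseteq W-u$.*

Suppose not. In any nonempty sum of checks, the new bits of a deepest summand survive. The root has a bit at $u$, so no nonzero constraint is supported on $W-u$. The bits owned by $C+v$ are thus independent and uniform. But the root determines its bit at $v$ from the bits owned by $C+u$. This contradicts independence and proves the claim. The same claim holds with $v$ in place of $u$.

Applied to a plain root, the claim shows that $W$ contains a key. Choose $K_{i,j}\subseteq W$ with $j$ maximal, and work in frame $i$. No check of level above $j$ has all its owners in $W$. Applied to blocking roots, the claim therefore shows that $W$ contains no obstruction of type $(i,j)$.

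Now apply the claim to the testing root of type $(i,j)$ with group index $g$. The check it provides must be a child of type $(i,j)$. Such a child exists only if $u$ or $v$ lies in $L_j$, because $K_j\cap L_j=\emptyset$. We also obtain $y,z$ in group $g$ with
$$K_j\cup Q_j(y)\subseteq W-u,\qquad K_j\cup Q_j(z)\subseteq W-v .$$
The group is a clique and $W$ contains no obstruction, so $y=z$. Hence $K_j\cup Q_j(z)\subseteq C$.

As $g$ varies, these vertices $z$ form a transversal. It is independent because $W$ contains no obstruction. By uniqueness, $i=\ell$ and the transversal is $I$. Thus $\Pi_j\subseteq C$.

The absence of obstructions also shows that $W$ avoids $T_j$, avoids $I'$ and, when $j<r-1$, avoids $Z\setminus I$. So $W$ lies in the blocks of $G$ up to $L_j^*$. One of $u,v$, say $v$, lies in $L_j$. It is not in $I\subseteq C$ and not in $I'$, so it lies in $L_j^*$. Its parents are in $C$, and $C+u$ contains none of its descendants. ■

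### Proof of Lemma 6

We have $|\Lambda|\le n^3$, $B\le2n^3$, $16q\le n$ and $|\mathcal D|\le n^4$. So the absolute coefficients of each of $\Phi_1,\Phi_2,\Phi_3$ sum to at most $M$. None of the three has a constant term. Consequently
$$\sigma:=\sum_{D\ne\emptyset}|\mu(D)|\le M^{-4}+M^{-2}\le2M^{-2}.$$
All moments are multiples of $1/N$ with $N=BM^{10}\le n^{80}$. So $f$ is a binary instance.

To marginalize out $T$, we delete the monomials that meet $T$.

- Every obstruction meets $T$, so $\Phi_3$ disappears.
- Each row of a label $i\ne\ell$ has three vertices in $T_\ell$, and a factor $\chi_{p(\lambda)}$ cancels at most two of them. So the terms with $i\ne\ell$ disappear from $\Phi_1$ and $\Phi_2$.
- In $\theta_{\ell,\lambda}$, only the vertex of $I$ in group $g(\lambda)$ survives. What remains is a function of $x_S$ with values $\pm1$.

Fix $x_S$ and let $\lambda=(\rho_{\ell,1},\dots,\rho_{\ell,b})$. If $\lambda\notin\Lambda$, the marginal density is 1. Otherwise, with $p=p(\lambda)$ and a sign $\theta$ determined by $x_S$, it is
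$$1+\eta\theta\sum_{y\in p\cap U}x_y+\eta^2\chi_p\,\mathbf 1[p\cap T=\emptyset].$$
If $p\subseteq U$, this equals $\prod_{y\in p}(1+\eta\theta x_y)$. If not, it depends on at most one variable of $U$. In every case the variables of $U$ are independent given $X_S$, and the chain rule gives the factorization. ■

### Proof of Lemma 7

By assumption, every coefficient (2) vanishes.

*Step 1: $W$ contains no obstruction.* Otherwise some $D\in\mathcal D$ satisfies $\{u,v\}\subseteq D\subseteq W$. In $\widehat\Psi(D-u-v)$, one term is $\mu(\emptyset)\mu(D)\ge M^{-3}-M^{-4}$. The other terms are products of two moments of nonempty sets, with total absolute value at most $\sigma^2\le4M^{-4}$. So this coefficient is positive, a contradiction.

It follows that no monomial of $\Phi_3$ is supported in $W$. Moreover, at most one label $i$ has $R_{i,0}\subseteq W$, since $R_{i',0}$ meets $T_i$ for every $i'\ne i$.

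*Step 2: the constant coefficient.* By (2),
$$\widehat\Psi(\emptyset)=\mu(\{u,v\})+\sum_{\emptyset\ne D\subseteq C}\mu(D)\mu(D+u+v)-\sum_{D\subseteq C}\mu(D+u)\mu(D+v).$$
Exactly $2k$ addresses have $p(\lambda)=\{u,v\}$, and every monomial involving a row has more than two variables. So $\mu(\{u,v\})=2k\eta^2/B$. In the two sums, the products involving $\Phi_2$ have total absolute value at most $3\eta^3M^2/B^2<\eta^2/B^2$.

The remaining products pair two monomials of $\Phi_1$ that are supported in $W$ and have symmetric difference $\{u,v\}$. Both belong to the label $i$ of Step 1. Such a monomial consists of

- the row $R_{i,0}$ and any subset of the rows $R_{i,1},\dots,R_{i,b}$;
- the rows $R_{i,b+s}$ with $\lambda_s=-1$;
- one vertex $z$ of group $g(\lambda)$, and one vertex of $p(\lambda)\setminus O_i$.

Its rows determine $\lambda$ and its coefficient, which is $\pm1$.

Rows have more than two vertices, so the two monomials have the same rows, the same $\lambda$ and the same coefficient. They have the same $z$, since two vertices of one group would complete an obstruction. So they are $D+u$ and $D+v$, where $D\subseteq C\cap O_i$ and $p(\lambda)=\{u,v\}$.

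Let $\nu$ be the number of such sets $D$. We have shown that
$$\Big|\widehat\Psi(\emptyset)-\frac{\eta^2}{B^2}(2kB-\nu)\Big|<\frac{\eta^2}{B^2}.$$
Since $\widehat\Psi(\emptyset)=0$ and $\nu$ is an integer, $\nu=2kB$.

*Step 3: decoding.* There are $2k$ choices of $\lambda$, $B$ subsets of the rows $R_{i,1},\dots,R_{i,b}$, and at most one available $z$ for each $\lambda$. So every choice occurs. Because both $\lambda$ and $-\lambda$ occur, $C$ contains every row of $i$. It also contains a vertex of every group.

By Step 1, these vertices form an independent transversal. Hence $i=\ell$ and $S\subseteq C$. Step 1 also gives $W\cap T=\emptyset$. Thus $u,v\in U$, the parents of $v$ lie in $C$, and $C+u$ contains no descendant of $v$. ■

### Proof of Theorems 2 and 3

Use the linear encoding for Theorem 2, with $\phi(n)=\varepsilon n\ln(e/\varepsilon)$. Use the binary encoding for Theorem 3, with $\phi(n)=\varepsilon n$. Let $h(n)=k\lfloor\log_8w\rfloor$. Beyond some $n_0$, the learner's guarantee and the encoding both apply, and $h(n)\ge c_1\phi(n)$. Here $c_1>0$ depends only on $\delta$ in the first case and is absolute in the second.

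Given a uniquely satisfiable formula with $h$ clauses, choose the least $n\ge n_0$ with $h(n)\ge h$. Since $\phi(n)\ge n^{\Omega(1)}$, this $n$ is polynomial in $h$. By Lemma 2, a polynomial-time learner solves the formula in randomized polynomial time. This proves (a).

For (b), note that $\varepsilon$ is non-increasing and $x\ln(e/x)$ is increasing on $(0,1]$. So for large $h$,
$$\phi(n)\le2\phi(n-1)\le2h(n-1)/c_1<2h/c_1 .$$
By Lemma 2, a learner with running time at most $e^{c\phi(n)}$ solves the formula in time $e^{2ch/c_1}\mathrm{poly}(h)$. For small enough $c$ this is $O(2^{\kappa h})$, contradicting randomized ETH. ■

### Proofs of the Corollaries

Corollary 1 is Theorem 3(b) with constant $\varepsilon$, together with exhaustive testing.

For Corollary 2, suppose a learner attains constant precision $\varepsilon$ in time $n^a$. Pad an instance on $n'$ variables with independent fair signs until it has $n=\lceil2^{c\varepsilon n'/(2a)}\rceil$ variables. It remains a faithful binary instance. Its maximum degree is below $n'$, and $n'\le\Delta(n)$ for large $n'$. Run the learner and delete the pairs involving padding, which cannot lower the precision. This contradicts Theorem 3(b).

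For Corollary 3, two vertices that are nonadjacent in a Markov DAG are independent given some set. By faithfulness they are nonadjacent in the true DAG. So every harmonious DAG contains the true skeleton, and one with at most $n^{1-\delta}$ times as many edges has precision at least $n^{\delta-1}$. This contradicts Theorem 2(a), applied with $\delta/2$. ■
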